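\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\mE{\mathbb{E}}
\newcommand\ta{\widetilde{\alpha}}
\newcommand\hu{\overline{h}}
\newcommand\hl{\underline{h}}
\newcommand\ox{\overline{x}}
\newcommand\ou{\overline{u}}
\newcommand\od{\overline{d}}
\newcommand\os{\overline{\sigma}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}

\begin{document}
\title{Small-Batch Divergence and Worst-Case Complexity of Variance-Reduced
Quasi-Newton Methods with Tracked Secant Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The damped limited-memory BFGS and DFP methods of Zhang, Liu, So and Ling
estimate curvature from consecutive tracked SVRG gradients and therefore need
no additional samples. We show that this saving has a polynomial worst-case
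cost. Let each node hold $m$ samples and use batch size $b$, step size $\alpha$
and SVRG period $T$. On a single node, for all parameters of the BFGS update and
all $b\le m/400$, we construct a scalar quadratic problem of condition number at
most $400b$ on which the method diverges in mean square for every small enough
step size and every long enough period. On any connected graph with generic
weights, both methods diverge on problems of condition number
$\mathcal O(b\log(1/\alpha))$, provided that their clipping interval is wide,
$\alpha$ is small, $m/b$ is large and $T$ lies in an explicit range. Conversely,
for $L$-smooth convex samples with a strongly convex average, any uniformly
bounded positive definite Hessian inverse approximations give linear convergence
when $\alpha L$ and $\alpha LT/b$ are small. In the two settings above, with the
network, the update parameters, $L$ and the accuracy fixed and with $\alpha$
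below a fixed threshold, the optimally tuned worst-case gradient complexity is
thus $\Theta(m+\sqrt m\,\kappa_F)$, where $\kappa_F$ is the condition number.
The previous bound was
$\widetilde{\mathcal O}(m+\kappa_F^2\min\{m,\kappa_F^2\})$, and unaccelerated
first-order methods attain $\mathcal O(m+\kappa_F)$.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes of a connected network fit a common model
to data that they store locally. With $m$ samples per node, the task is to find
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\mathbb R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),
\qquad f_i(x)\triangleq\frac1m\sum_{l=1}^mf_{i,l}(x).
\end{equation}
Zhang, Liu, So and Ling \cite{partI} combine gradient tracking, the stochastic
variance reduced gradient (SVRG) estimator \cite{svrg}, and local Hessian
inverse approximations. Their companion paper \cite{partII} builds these
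approximations by damped BFGS and DFP updates. Each secant pair consists of the
change of the local variable and the change of the tracked gradient, both of
which a node already has.

The guarantee in \cite{partI} requires large batches and is weaker than those of
first-order methods. Remark 1 of \cite{partI} attributes its dependence on the
condition number to an analysis that uses only eigenvalue bounds. It also
conjectures that larger batches help by stabilizing the gradient and Hessian
estimators. We ask how far the guarantee can be improved by an analysis that
uses everything about the two updates.

\subsection{Guarantees for Variance-Reduced Algorithms}
Let $\kappa_F$ be the condition number and fix the network. Up to logarithms,
GT-SVRG needs $m+\kappa_F^2$ gradient evaluations per node \cite{xin}, and
VR-DIGing needs $m+\kappa_F$ \cite{li}. With fixed and distinct eigenvalue
bounds, Theorem 1 of \cite{partI} asks for batches of order
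$\min\{m,\kappa_F^2\}$ and periods of order $\kappa_F^2\log\kappa_F$.

Centralized variance-reduced quasi-Newton methods are analyzed in
\cite{moritz,gower,zhao}. They obtain curvature from separately sampled
Hessian--vector products. It is well known that differences of gradients on
different batches make unreliable secant pairs, and
\cite{schraudolph,byrd,berahas,wang} all avoid such differences. The damping and
clipping in \cite{partII} are meant to make them usable.

\subsection{Counterexamples and Lower Bounds}
The oracle lower bound for smooth finite sums has order $m+\sqrt{m\kappa_F}$
\cite{woodworth}. It cannot separate quasi-Newton methods from first-order ones.
Counterexamples are known for SVRG with an inner Armijo search \cite{dubois} and
with Polyak step sizes \cite{jiang}, and \cite{fang} gives a worst-case study of
stochastically preconditioned SGD under heavy-tailed noise. The closest
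antecedent of our construction is the counterexample to Adam of Reddi, Kale and
Kumar \cite{reddi}. We borrow its idea that an adaptive scaling can underweight
rare large gradients.

In our examples, most batches have almost no curvature and a few contain a sample
of high curvature. The secant rule scales the former up and the latter down. The
SVRG correction is then too weak, and each period ends on the other side of the
solution, at least twice as far from it. Over a network, every rare sample also
leaves a transient in the trackers and variables of the other nodes, which feeds
back into their secant pairs. Most of the proof controls this feedback.

We prove divergence on a single node for all parameters of the BFGS update
(Theorem \ref{thm-one}). We prove it on every graph, with generic weights and a
wide clipping interval, for a class of secant rules that includes both updates
(Theorem \ref{thm-net}). We then give a matching convergence condition (Theorem
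\ref{thm-up}). For step sizes below a fixed threshold, these results determine
the dependence of the complexity on $m$ and $\kappa_F$ (Theorem \ref{thm-cost}).
Table \ref{tab} compares the bounds. At $m=\kappa_F$, the quasi-Newton methods
need order $\kappa_F^{3/2}$ evaluations where VR-DIGing needs order $\kappa_F$.

\begin{table}[h]
\centering
\caption{Gradient evaluations per node. The accuracy, the network, $L$ and the
update parameters are fixed.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Algorithm & Source & Complexity\\ \hline
GT-SVRG & \cite{xin} & $\mathcal O(m+\kappa_F^2\log\kappa_F)$\\
VR-DIGing & \cite{li} & $\mathcal O(m+\kappa_F)$\\
DFP and BFGS & \cite{partI} &
$\mathcal O(m+\min\{m,\kappa_F^2\}\,\kappa_F^2\log\kappa_F)$\\
DFP and BFGS & Theorem \ref{thm-cost}(c) & $\mathcal O(m+\sqrt m\,\kappa_F)$\\
DFP and BFGS & under the conditions of Theorem \ref{thm-cost}(a) or (b) &
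$\Omega(m+\sqrt m\,\kappa_F)$\\ \hline
\end{tabular}
\end{table}

\textbf{Notations.} A variable without a node index stacks the local variables,
and $\ox^k,\od^k,\overline\tau^k,\ou^k$ are averages over the nodes. We write
$1_n$ for the all-ones vector, $W_\infty=1_n1_n^\top/n$ and $(t)_+=\max\{t,0\}$.
The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm, and
$\|\cdot\|_2$ is the Euclidean or spectral norm. The $\sigma$-field $\cF^k$ is
generated by the batches drawn before time $k$.

\section{Problem Formulation and Secant Rules}
This section states the assumptions, recalls the algorithm, and isolates the
properties of its updates that our examples use.

\subsection{Problem Formulation}
The following three assumptions are those of \cite{partI}.

\begin{assumption}[Costs]\label{asm-f}
Every $f_{i,l}$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We
set $\kappa_F=L/\mu$.
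\end{assumption}

\begin{assumption}[Mixing matrix]\label{asm-W}
The matrix $W$ is nonnegative, symmetric and doubly stochastic. It is positive
exactly on its diagonal and on the edges of a connected graph. Thus
$\sigma\triangleq\|W-W_\infty\|_2<1$.
\end{assumption}

\begin{assumption}[Bounded approximations]\label{asm-H}
For some $0<M_1\le M_2$, the Hessian inverse approximations satisfy
$M_1I\preceq H_i^k\preceq M_2I$ for all $i$ and $k$.
\end{assumption}

\subsection{The Framework and Its Updates in One Dimension}
At time $k$, node $i$ draws a uniformly random $b$-subset $S_i^k$ of its samples,
independently of all other draws. With the snapshot
$\tau_i^k=x_i^{T\lfloor k/T\rfloor}$, the framework of \cite{partI} is
\begin{equation}\label{alg}
\begin{aligned}
v_i^k&=\nabla f_i(\tau_i^k)+\frac1b\sum_{l\in S_i^k}
\big(\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(\tau_i^k)\big),\\
g_i^k&=\sum_jw_{ij}g_j^{k-1}+v_i^k-v_i^{k-1},\qquad d_i^k=H_i^kg_i^k,\qquad
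x_i^{k+1}=\sum_jw_{ij}x_j^k-\alpha d_i^k.
\end{aligned}
\end{equation}
All nodes start at the same point, $g_i^0=v_i^0$, and $H_i^k$ is determined by
the batches drawn up to time $k$.

The latest secant pair available for $H_i^k$ is
$(s,y)=(x_i^k-x_i^{k-1},\,g_i^k-g_i^{k-1})$. When $d=1$, a BFGS or DFP update
overwrites the previous approximation, so the memory size plays no role. The
formulas (8), (10)--(15) and (29)--(34) of \cite{partII} then become
\begin{equation}\label{rule}
H=\rho+\frac1{\theta\hat r+(1-\theta)\psi},\qquad
\hat r=\frac{y}{s-\rho y},\qquad \psi=\frac1{h_0+\omega},\qquad
h_0=\min\Big\{\max\Big\{\frac sy+\rho,\beta\Big\},\mathcal B\Big\}.
\end{equation}
Here $\theta=\min\{\tilde\theta,\tilde L/|\hat r|\}$, with
$\tilde\theta=0.75\psi/(\psi-\hat r)$ if $\hat r\le\psi/4$ and $\tilde\theta=1$
otherwise. The parameters are the clipping interval $[\beta,\mathcal B]$, the
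damping constants $\tilde L$ and $\omega$ (the latter is called $\epsilon$ in
\cite{partII}), and $\rho$. DFP has $\rho>0$ and BFGS has $\rho=0$. As in Lemmas
1 and 2 of \cite{partII}, the damping uses the current initial approximation
$h_0$. Both updates satisfy Assumption \ref{asm-H} in every dimension, with
$M_1,M_2$ depending only on their parameters and memory size
\cite[Theorems 1 and 2]{partII}.

Our lower bounds use only the following properties of a rule on scalar problems,
where $\hl,\hu,r_0,r_1,\eta$ are positive constants.
\begin{itemize}
\item[(R1)] Always $\hl\le H\le\hu$. We set $\kappa_h=\hu/\hl$.
\item[(R2)] If $0<y/s\le r_0$, then $H=\hu$.
\item[(R3)] If $y/s\ge4/\hu$, then $H\le\hu/4$.
\item[(R4)] If $y\ne0$ and $|y|\ge r_1|s|$, then $H\le\eta\hu$.
\end{itemize}
At time $0$, and whenever $y=0$, we allow any value in $[\hl,\hu]$. At the other
pairs where \eqref{rule} divides by zero, we take any limit of its values at
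nearby pairs.

\begin{lemma}\label{lem-rule}
The rule \eqref{rule} satisfies (R1), (R2) and (R4) with
\[
\hl=\rho+\frac1{\tilde L+1/(\beta+\omega)},\quad \hu=\rho+4(\mathcal B+\omega),
\quad r_0=\frac12\min\Big\{\frac1\hu,\tilde L\Big\},\quad r_1=\frac1\beta,\quad
\eta=\frac{4\beta+4\omega+5\rho}{\hu}.
\]
The BFGS rule also satisfies (R3).
\end{lemma}
\begin{proof}
Let $\phi=\theta\hat r+(1-\theta)\psi$. The definition of $\theta$ gives
$\psi/4\le\phi\le\tilde L+\psi$. This proves (R1) and
$H\le\rho+4(h_0+\omega)$. If $|y|\ge|s|/\beta$, then $h_0\le\beta+\rho$, which
gives (R4). If $0<y/s\le r_0$, then $h_0=\mathcal B$ and
$0<\hat r\le2r_0\le\min\{\psi/4,\tilde L\}$. Hence $\theta=\tilde\theta$ and
$\phi=\psi/4$, which is (R2). If $\rho=0$ and $y/s\ge4/\hu$, then both $\hat r$
and $\psi$ are at least $4/\hu$, and so is $\phi$.
\end{proof}

Note that $\eta\to0$ as $\mathcal B\to\infty$. The clipped Barzilai--Borwein rule
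$H=\min\{\max\{s/y,\beta\},\mathcal B\}$ with $\mathcal B\ge4\beta$ also has all
four properties, with $\eta=\beta/\mathcal B$.

\section{Divergence and Complexity Analysis}
\subsection{Preliminaries}
Define $K_{-1}=0$, $K_0=I$ and $K_j=W^j-W^{j-1}$ for $j\ge1$, and put
$\Gamma=\sum_{j\ge0}\|K_j\|<\infty$. Unrolling \eqref{alg} gives
\begin{equation}\label{conv}
g^k=\sum_{j=0}^kK_jv^{k-j},\qquad
x^{k+1}-x^k=-\alpha\sum_{j=0}^kK_jd^{k-j},\qquad
x^k-W_\infty x^k=-\alpha\sum_{j=0}^{k-1}(W^j-W_\infty)d^{k-1-j},
\end{equation}
where the matrices act on the node index. We call $W$ \emph{nondegenerate} if,
for all $j\ge0$ and all nodes $i,i'$,
\begin{equation}\label{nondeg}
[K_j]_{ii'}\ne0\quad\Longrightarrow\quad[K_j]_{ii'}\ne[K_{j-1}]_{ii'}.
\end{equation}
This means that a disturbance present in $g_i^k$ is also visible in
$g_i^k-g_i^{k-1}$.

\begin{lemma}\label{lem-generic}
The matrix $W_\infty$ is nondegenerate. On every connected graph, almost every
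admissible choice of edge weights is nondegenerate.
\end{lemma}
\begin{proof}
Condition \eqref{nondeg} always holds for $j=0,1$, and $W=W_\infty$ has $K_j=0$
for $j\ge2$. Now let $n,j\ge2$ and $\mathcal L=I-W$. If the distance between $i$
and $i'$ exceeds $j$, then $[K_j]_{ii'}=0$. Otherwise let $e$ be the larger of
this distance and $2$. The $(i,i')$ entry of
$K_j-K_{j-1}=\mathcal L^2(I-\mathcal L)^{j-2}$ is a polynomial in the edge
weights. Its homogeneous part of degree $e$ is
$\pm\binom{j-2}{e-2}[\mathcal L^e]_{ii'}$. This part is not identically zero, as
one sees by keeping only the edges of a shortest path, or one edge at $i$ if
$i=i'$. The zero sets of countably many nonzero polynomials form a null set.
\end{proof}

A \emph{scalar problem of curvature $\lambda$} has $f_{i,l}(x)=c_lx^2/2$, where
the numbers $c_l\ge0$ have mean $\lambda$, and it starts at $x_i^0=1$. All nodes
hold the same data, $x^*=0$, and the condition number is $\max_lc_l/\lambda$.
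With $a_i^k=\frac1b\sum_{l\in S_i^k}c_l$, we have
\begin{equation}\label{scalar}
v_i^k=\lambda\tau_i^k+a_i^ku_i^k,\qquad u_i^k\triangleq x_i^k-\tau_i^k.
\end{equation}
We write $\ta=\alpha\hu\lambda$. We say that the method \emph{diverges} if
\begin{equation}\label{div}
\Pr\big(|\ox^{tT}|\ge2^t\big)\ge0.9^t\quad\text{for all }t\ge0.
\end{equation}
In that case $\mE|\ox^{tT}|^2\ge3.6^t$. Properties (R1)--(R4) are unchanged when
$s$ and $y$ are multiplied by the same nonzero number. When studying one period,
we may therefore rescale the trajectory so that $\overline\tau=1$.

Finally, let $P$ and $Q$ count the members of a batch in two disjoint sets of
samples. Since $(b-1)/(m-1)\le b/m$,
\begin{equation}\label{moments}
\mE[P(P-1)]\le(\mE P)^2,\qquad \mE[Q(Q-1)]\le(\mE Q)^2,\qquad
\mE[PQ]\le\mE P\,\mE Q.
\end{equation}

\subsection{Main Theorems}
\begin{theorem}[Single node]\label{thm-one}
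There is an absolute constant $C\ge400$ with the following property. Let $n=1$,
$m\ge400b$ and $\lambda>0$, and let the rule satisfy (R1)--(R3). There is a
scalar problem of curvature $\lambda$ and condition number at most $400b$ on
which \eqref{alg} diverges whenever
\[
\alpha\le1,\qquad \ta\le\frac1{Cb},\qquad T\ge\frac C\ta.
\]
\end{theorem}

\begin{theorem}[Networks]\label{thm-net}
For every nondegenerate $W$ satisfying Assumption \ref{asm-W}, there is a
constant $C_W$ with the following property. Let the rule satisfy (R1), (R2) and
(R4) with $\eta\le10^{-5}(n\Gamma)^{-2}$. Put
$\ell=\log\big(2\kappa_h+2/(\alpha\hl r_0)\big)$, let $\lambda>0$, and suppose
that
\begin{equation}\label{hyp}
\alpha\le\frac1{C_W\hu r_1},\qquad \ta\le\frac1{C_Wb\kappa_h\ell^2},\qquad
m\ge C_Wb\ell.
\end{equation}
There is a scalar problem of curvature $\lambda$ and condition number at most
$C_Wb\ell$, depending on $\alpha$, on which \eqref{alg} diverges whenever
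\begin{equation}\label{range}
\frac{C_W\kappa_h}{\ta}\le T\le\frac1{(C_W\kappa_h\ell\,\ta)^2}.
\end{equation}
\end{theorem}

For the converse, let $B=(m-b)/((m-1)b)\le1/b$ be the non-sampling rate of
\cite{partI}, with $B=0$ if $m=1$. Define
\[
\Delta_k=\mE[F(\ox^k)-F(x^*)],\qquad
X_k=\frac1n\sum_i\mE\|x_i^k-\ox^k\|_2^2,\qquad
G_0=\frac1n\sum_i\|\nabla f_i(\ox^0)-\nabla F(\ox^0)\|_2^2.
\]

\begin{theorem}[Convergence]\label{thm-up}
Under Assumptions \ref{asm-f}--\ref{asm-H}, there are $c_1,C_1>0$, depending only
on $\sigma,M_1,M_2$, such that $\alpha L\le c_1$ and $B\alpha LT\le c_1$ imply
\[
\Delta_k+LX_k\le C_1(1+\chi)^{-k}\Big(\Delta_0+\frac{G_0}L\Big),\qquad
\chi=\min\Big\{\frac{\alpha M_1\mu}2,\frac1T\Big\}.
\]
\end{theorem}

Fix $\epsilon\in(0,1/2]$. Let $k^*$ be the first time from which
$\Delta_k\le\epsilon(\Delta_0+G_0/L)$ holds permanently, for all problems
satisfying Assumption \ref{asm-f} and all starting points. Up to a constant
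factor, the number of gradient evaluations per node is
\[
\mathcal N(\alpha,b,T)=bk^*+m\lceil k^*/T\rceil,
\]
which is infinite if no such time exists.

\begin{theorem}[Gradient complexity]\label{thm-cost}\leavevmode
\begin{itemize}
\item[(a)] Let $n=1$ and let the rule satisfy (R1)--(R3). For all $b$, all $T$
and all $\alpha\le\min\{1,1/(\hu L)\}$, we have
$\mathcal N\ge c\,(m+\sqrt m\,\kappa_F)$ with an absolute constant $c>0$.
\item[(b)] Let $W$ and the rule be as in Theorem \ref{thm-net}. The same bound
holds for all $b$, all $T$ and all $\alpha\le1/(C_W\hu r_1)$, with $c$ depending
only on $W$, the rule and $L$.
\item[(c)] Under Assumptions \ref{asm-W} and \ref{asm-H}, for every $\alpha_0>0$
some choice of $\alpha\le\alpha_0$, $b$ and $T$ gives
$\mathcal N=\mathcal O\big((m+\sqrt m\,\kappa_F)\log(1/\epsilon)\big)$. The
constant depends only on $\sigma,M_1,M_2$ and $\alpha_0L$.
\end{itemize}
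\end{theorem}

\begin{remark}
Theorem 1 of \cite{partI} uses $\alpha M_2\mu\le1/(200\kappa_F^2)$ and
$\alpha M_1\mu T\ge2\log(280\kappa_F^2)$. For large $\kappa_F$, every such pair
with $\alpha\le1$ meets the conditions of our Theorem \ref{thm-one}, with
$\lambda=\mu$ and any $b\le\min\{m,\kappa_F\}/400$. Thus the batch condition of
\cite{partI} cannot be relaxed to $b=o(\min\{m,\kappa_F\})$, even for the BFGS
update alone. This confirms a worst-case form of the conjecture in \cite{partI}.
The constant in Theorem \ref{thm-cost}(a) is absolute, so the lower bound also
holds when the BFGS parameters are tuned to $m$, $L$ and $\mu$.
\end{remark}

\subsection{Divergence on a Single Node}
\begin{proof}[Proof of Theorem \ref{thm-one}]
Mark $\lceil m/(400b)\rceil$ samples. Let $Q^k$ be the number of marked samples
in the batch at time $k$, so that $\bar q=\mE Q^k\in[1/400,1/200]$. Put
$a_0=\min\{r_0,\lambda/100\}$ and $a_1=(\lambda-a_0)/\bar q$. Give curvature
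$a_0$ to the unmarked samples and $a_0+ba_1\le400b\lambda$ to the marked ones.
The mean curvature is $\lambda$, the batch curvature is $a^k=a_0+a_1Q^k$, and
$\alpha\hu a^k\le1$.

Consider one period, indexed by $0\le k\le T$, with $\tau=1$ and $u^k=x^k-1$.
Since $g^k=v^k$,
\[
u^0=0,\qquad u^{k+1}=(1-\alpha H^ka^k)u^k-\alpha H^k\lambda\le0.
\]
Let $w^k=(u^k+3.2)_+\le3.2$ and $e^k=\ta(1+3.2a^k/\lambda)$. If $w^k>0$, then
$w^{k+1}=(w^k-\alpha d^k)_+$ and $\alpha|d^k|\le e^k$. If $w^k=0$, the recursion
gives $w^{k+1}\le e^k$. In both cases,
\begin{equation}\label{wstep}
|w^{k+1}-w^k|\le e^k,\qquad (w^{k+1})^2\le(w^k)^2-2\alpha w^kd^k+(e^k)^2.
\end{equation}

We claim that, if $1\le k<T$ and $w^k>0$, then $d^k\ge\hu\lambda\Phi^k$, where
\[
\Phi^k=0.96\cdot\mathbf 1\{Q^{k-1}=Q^k=0\}
-\frac{Q^k}{\bar q}\big(0.8+3.2Q^{k-1}\big)-3Q^k.
\]
Indeed, $v^k\ge0.96\lambda-3.2\lambda Q^k/\bar q$, which settles the case
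$Q^{k-1}>0$. Suppose that $Q^{k-1}=0$. Then
$(1-\alpha H^{k-1}a_0)v^{k-1}=\lambda+a_0u^k>0$, so $0<v^{k-1}\le\lambda$ and
$s=-\alpha H^{k-1}v^{k-1}<0$. There are three cases.
\begin{itemize}
\item If $Q^k=0$, then $y/s=a_0$, and (R2) gives $d^k\ge0.96\hu\lambda$.
\item If $Q^k>0$ and $v^k\ge-3\lambda$, then $d^k\ge-3\hu\lambda$.
\item If $v^k<-3\lambda$, then $y<-4v^{k-1}$ and $y/s\ge4/(\alpha\hu)\ge4/\hu$.
Now (R3) gives $d^k\ge\hu v^k/4\ge-0.8\hu\lambda Q^k/\bar q$.
\end{itemize}
This proves the claim.

Independence of the batches gives
$\mE\Phi^k\ge0.96(1-2\bar q)-0.8-6.2\bar q\ge0.1$. By \eqref{moments}, the second
moments of $\Phi^k$ and $e^k/\ta$ are bounded by absolute constants. Also,
$w^{k-1}$ is independent of $\Phi^k$. Using the first part of \eqref{wstep}
twice, we obtain
\[
\mE[w^k\Phi^k]\ge0.1\,\mE w^{k-1}-\mE[e^{k-1}|\Phi^k|]
\ge0.1\,\mE w^k-\mathcal O(\ta).
\]
Since $(w^k)^2\le3.2w^k$, the second part of \eqref{wstep} yields
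\[
\mE(w^{k+1})^2\le(1-\ta/16)\,\mE(w^k)^2+\mathcal O(\ta^2).
\]
Hence $\mE(w^T)^2\le11\exp(-\ta(T-1)/16)+\mathcal O(\ta)\le0.004$ when $C$ is
large. With probability at least $0.9$ we have $w^T\le0.2$, that is,
$x^T\le-2$. This holds conditionally on all earlier periods, which proves
\eqref{div}.
\end{proof}

\subsection{Divergence over a Network}
We prove Theorem \ref{thm-net} in four steps. Step I constructs the problem and
Step II shows that the iterates move slowly. Step III bounds the expected
direction, and Step IV turns this bound into divergence.

In this subsection, $C_0$ denotes constants that depend only on $W$. We choose a
small $\nu>0$ after these constants, and we choose $C_W$ last. Both depend only
on $W$.

\subsubsection{\bf Step I}
Let $\os=(1+\sigma)/2$. Since $\|W^j-W_\infty\|_2\le\sigma^j$, there is
$\xi_0>0$ such that, for all $j\ge0$,
\begin{equation}\label{decay}
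\|K_j\|+\|W^j-W_\infty\|+\sum_{t=0}^j\|K_t\|\,\|K_{j-t}\|
\le C_0\,\os^j(1+2\xi_0)^{-j}.
\end{equation}
Set $p=1/(256n\Gamma)$ and choose $J$ with $\sum_{j>J}\|K_j\|\le p/(200n)$. By
nondegeneracy,
\[
\gamma\triangleq\min\big\{|[K_j-K_{j-1}]_{ii'}|:\ 0\le j\le J,\
[K_j]_{ii'}\ne0\big\}>0.
\]
The remaining parameters are
\[
\delta=\frac\nu{10\kappa_h},\quad N=\Big\lceil\frac\ell\nu\Big\rceil,\quad
q=\frac{\nu^2}N,\quad \xi=\frac\delta{20N},\quad
a_0=\nu\lambda\min\{1,\alpha\hl r_0\},\quad L_*=\frac{b\lambda}q.
\]
We have $\ell\ge\log2$, $\kappa_h\le e^\ell$ and $a_0\ge\nu\lambda e^{-\ell}$.
For small $\nu$, it follows that $N>J$, $\xi\le\xi_0$, $q\le p/8$ and
\begin{equation}\label{window}
N\os^N\le\nu^2\delta^2a_0/\lambda.
\end{equation}
For large $C_W$, conditions \eqref{hyp} and \eqref{range} imply $m\ge b/q$,
$L_*\le C_Wb\ell\lambda$ and
\begin{equation}\label{small}
\alpha\hu r_1\le\frac\gamma{12\Gamma^2},\qquad \alpha\hu L_*\le\nu\xi,\qquad
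\frac{\ta^2NT}q\le\nu^2\delta^2,\qquad \alpha\hl\lambda(T-N)\ge\frac1\nu.
\end{equation}

Choose disjoint sets of $\lceil pm/b\rceil$ \emph{light} samples and
$\lceil qm/b\rceil$ \emph{heavy} samples. Let $P_i^k$ and $Q_i^k$ count them in
$S_i^k$. Their means are $\bar p\in[p,2p]$ and $\bar q\in[q,2q]$. Put
$a_1=(\lambda-\bar pa_0)/\bar q$. Give curvature $ba_0$ to the light samples,
$ba_1$ to the heavy ones, and $0$ to the rest. The mean curvature is $\lambda$,
no curvature exceeds $L_*$, and
\begin{equation}\label{batch}
a_i^k=a_0P_i^k+a_1Q_i^k,\qquad \frac\lambda{4q}\le a_1\le\frac\lambda{\bar q},
\qquad \mE\|a^k\|\le n\lambda,\qquad \mE\|a^k\|^2\le\frac{C_0\lambda^2}q.
\end{equation}
The heavy samples carry almost all the curvature. The light ones serve to produce
small positive ratios $y/s$.

\subsubsection{\bf Step II}
Let $z_k=\max\{|\ox^k|,|\overline\tau^k|\}$.

\begin{lemma}\label{lem-slow}
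Suppose that $|\overline\tau^t|$ is nondecreasing for $t\le k$. Then
\[
\|x^k-\ox^k1_n\|\le\xi z_k,\qquad |\ox^{k+1}-\ox^k|\le\xi z_k,\qquad
z_{k-j}\le(1+2\xi)^jz_k\quad(0\le j\le k).
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $t<k$, the hypothesis gives
$z_{t+1}=\max\{|\ox^{t+1}|,|\overline\tau^t|\}$. Hence
$|z_{t+1}-z_t|\le\xi z_t$, which proves the third bound. The first bound at
earlier times and \eqref{scalar} give, for $t<k$,
\begin{equation}\label{vbound}
\|v^t\|\le C_0(\lambda+\|a^t\|)z_t.
\end{equation}
By \eqref{conv} and \eqref{decay}, $\|d^t\|\le C_0\hu L_*z_t$, and then
$\|x^k-\ox^k1_n\|\le C_0\alpha\hu L_*z_k\le\xi z_k$ by \eqref{small}. The bounds
on $v^t$ and $d^t$ now extend to $t=k$. Since $\ox^{k+1}-\ox^k=-\alpha\od^k$, the
second bound follows.
\end{proof}

Fix a period and condition on a past in which every period at least doubled
$|\ox|$. Shift time so that this period starts at $0$, rescale so that
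$\overline\tau=1$, and write $\ou^k=\ox^k-1$ for $0\le k\le T$. Suppose that
$t,t'\in[0,T)$, $|t-t'|\le N$ and $\ou^t\in[-6,1]$. Lemma \ref{lem-slow} bounds
$z$ by $6$ between these times. Therefore
\begin{equation}\label{freeze}
|u_i^{t'}-\ou^t|\le(6N+7)\xi\le\delta\quad\text{for all }i.
\end{equation}

\subsubsection{\bf Step III}
For $N\le k<T$, call the times $k-N,\dots,k$ the \emph{window}. The influence of
older batches is measured by
\[
O_k=\sum_{j>N}\os^j(\lambda+\|a^{k-j}\|),\qquad
R_k=\frac{\lambda\,O_k}{\nu a_0\delta}\ge O_k,
\]
where $a^t=0$ before the algorithm starts. Both are $\cF^{k-N}$-measurable. The
next lemma shows that $\ox^k$ keeps decreasing well after it has passed the
solution, which is at $\ou=-1$.

\begin{lemma}\label{lem-drift}
If $N\le k<T$ and $\ou^{k-N}\in[-5,10\delta]$, then
\[
\mE[\od^k\mid\cF^{k-N}]\ge\frac p{10n}\hl\lambda-C_0\hu R_k.
\]
\end{lemma}
\begin{proof}
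Write $u=\ou^{k-N}$. All expectations are conditional on $\cF^{k-N}$. Let $e^t$
have entries $a_i^tu_i^t$. Insert \eqref{scalar} into \eqref{conv} inside the
window and use $\sum_{j\le t}K_j=W^t$. Outside the window, use \eqref{decay},
\eqref{vbound} and Lemma \ref{lem-slow}. This gives
\begin{equation}\label{expand}
g^k=\lambda1_n+\sum_{j=0}^NK_je^{k-j}+\text{error},\qquad
g^{k-1}=\lambda1_n+\sum_{j=1}^NK_{j-1}e^{k-j}+\text{error},
\end{equation}
with errors of norm at most $C_0O_k$. By (R1), \eqref{batch} and \eqref{freeze},
\[
\mE\od^k\ge\hl\lambda-C_0\hu\big((|u|+\delta)\lambda+O_k\big).
\]
This proves the lemma if $|u|\le10\delta$, because $10\delta\hu=\nu\hl$. It also
proves it if $R_k>\lambda$. We may therefore assume that
\[
-5\le u<-10\delta,\qquad O_k\le\nu a_0\delta,\qquad
2u\le u_i^t\le u/2\ \text{ throughout the window}.
\]
By \eqref{expand}, the light samples and the error contribute at most
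$C_0\nu\hu\lambda$ to the expected direction. Thus
\begin{equation}\label{split}
n\,\mE\od^k\ge\lambda\sum_i\mE H_i^k-\Psi-C_0\nu\hu\lambda,\qquad
\Psi\triangleq2|u|a_1\sum_{j=0}^N\sum_{i,i'}|[K_j]_{ii'}|\,
\mE[H_i^kQ_{i'}^{k-j}].
\end{equation}
Let $s=x^k-x^{k-1}$ and $y=g^k-g^{k-1}$. We bound the first two terms in turn.

\emph{Some node often has $H_i^k=\hu$.} Let $A$ be the event that no heavy sample
is drawn at the times $k-N,\dots,k-1$ and that
\[
\sum_{j=1}^N(\|K_j\|+\|K_{j-1}\|)\|P^{k-j}\|\le\frac1{16}.
\]
The sum has mean at most $4n\Gamma p=1/64$. Hence $\Pr(A)\ge3/4-2nNq\ge1/2$. On
$A$, \eqref{expand} gives $g_i^{k-1}\ge\lambda/2$ for all $i$. The average of $s$
is $-\alpha\od^{k-1}$, so some node $\iota$ has $s_\iota\le-\alpha\hl\lambda/2$.
Both $A$ and $\iota$ are determined before the batches at time $k$ are drawn. On
$A$, \eqref{expand} also gives
\[
|y_\iota-a_\iota^ku_\iota^k|\le a_0|u|/8+C_0O_k\le a_0|u|/4.
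\]
By \eqref{moments}, the event $\{P_\iota^k=1,\ Q_\iota^k=0\}$ has probability at
least $\bar p-\bar p^2-\bar q\ge p/2$, given $\cF^k$. On this event and $A$, we
have $-12a_0\le y_\iota<0$. Therefore $0<y_\iota/s_\iota\le24\nu r_0\le r_0$, and
(R2) applies. We conclude that
\begin{equation}\label{gain}
\sum_i\mE H_i^k\ge p\hu/4.
\end{equation}

\emph{Heavy samples are scaled down.} If $|u|\le\nu$, then (R1) and
$a_1\bar q\le\lambda$ give $\Psi\le C_0\nu\hu\lambda$. Suppose that $|u|>\nu$, so
that $a_1|u|\ge\lambda/(4\nu)$. Fix $j\le J$ and $i,i'$ with $[K_j]_{ii'}\ne0$,
and write $Q=Q_{i'}^{k-j}$. Let $Q_{\rm all}$ count all heavy samples drawn in
the window, and let $Y=a_0\sum_{t=0}^N\os^t\|P^{k-t}\|$. On the event
$\{Q=Q_{\rm all}=1,\ Y\le\lambda\}$, \eqref{expand} gives
\[
|y_i|\ge\gamma a_1|u|/2-C_0\lambda\ge\gamma a_1|u|/4.
\]
On the same event, \eqref{conv}, \eqref{decay} and \eqref{vbound} give
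\[
|s_i|\le\alpha\hu\sum_{t,t'\ge0}\|K_t\|\,\|K_{t'}\|\,\|v^{k-1-t-t'}\|
\le\alpha\hu\big(2\Gamma^2a_1|u|+C_0\lambda\big)\le3\alpha\hu\Gamma^2a_1|u|.
\]
By \eqref{small}, $|y_i|\ge r_1|s_i|$, so (R4) gives $H_i^k\le\eta\hu$. The other
outcomes contribute little, because independence and \eqref{moments} give
\[
\mE[Q\,\mathbf 1\{Q_{\rm all}\ge2\}]\le\mE[Q(Q_{\rm all}-1)]\le n(N+1)\bar q^2,
\qquad
\mE[Q\,\mathbf 1\{Y>\lambda\}]\le\frac{\mE[QY]}\lambda\le C_0\nu\bar q.
\]
Hence $\mE[H_i^kQ]\le(\eta+C_0\nu)\hu\bar q$. For $j>J$ we use
$\mE[H_i^kQ_{i'}^{k-j}]\le\hu\bar q$. Summing gives
\[
\Psi\le10n\hu\lambda\Big(\Gamma(\eta+C_0\nu)+\frac p{200n}\Big)
\le\Big(\frac p{10}+C_0\nu\Big)\hu\lambda,
\]
where we used $\eta\le10^{-5}(n\Gamma)^{-2}$. Together with \eqref{split} and
\eqref{gain}, this yields $n\,\mE\od^k\ge p\hu\lambda/10$ for small $\nu$.
\end{proof}

\subsubsection{\bf Step IV}
It remains to control the fluctuations of $\od^k$ and the terms $R_k$.

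\begin{proof}[Proof of Theorem \ref{thm-net}]
For $N\le k<T$, let $D_k=\od^k\,\mathbf 1\{\ou^{k-N}\in[-5,10\delta]\}$ and
$\zeta_k=D_k-\mE[D_k\mid\cF^{k-N}]$. By \eqref{conv}, \eqref{decay} and
\eqref{vbound}, $|D_k|\le C_0\hu\sum_{j\ge0}\os^j(\lambda+\|a^{k-j}\|)$. Use
\eqref{batch} for the batches of this period and $\|a^t\|\le L_*$ for earlier
ones. This gives
\[
\sum_k\mE\zeta_k^2\le C_0\hu^2\big(T\lambda^2/q+L_*^2\big).
\]
On each residue class modulo $N+1$, the $\zeta_k$ are martingale differences.
Doob's inequality on each class, the Cauchy--Schwarz inequality and \eqref{small}
give
\[
\mE\max_t\Big|\alpha\sum_{k=N}^t\zeta_k\Big|^2
\le4(N+1)\alpha^2\sum_k\mE\zeta_k^2\le C_0\nu^2\delta^2.
\]
Similarly, $Z=\max_{t<T}\big|\sum_{k=0}^t(\|a^k\|-\mE\|a^k\|)\big|$ satisfies
$\mE(\alpha\hu Z)^2\le C_0\ta^2T/q\le C_0\nu^2$. Thus, with probability at least
$0.9$,
\begin{equation}\label{good}
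\max_t\Big|\alpha\sum_{k=N}^t\zeta_k\Big|\le\frac\delta4
\quad\text{and}\quad\alpha\hu Z\le1.
\end{equation}

Assume \eqref{good} and let $N\le k_1<k_2\le T$. For each $j$ we have
$\sum_{k=k_1}^{k_2-1}\|a^{k-j}\|\le jL_*+n\lambda(k_2-k_1)+2Z$. Multiply by
$\os^j$, sum over $j>N$, and use \eqref{window} and \eqref{small} to get
\[
\alpha\hu\sum_{k=k_1}^{k_2-1}R_k\le C_0\nu\delta\big(\ta(k_2-k_1)+1\big)
\le C_0\nu\big(\alpha\hl\lambda(k_2-k_1)+\delta\big).
\]
Let $\mathcal I=[-4.5,5\delta]$. If $\ou^k\in\mathcal I$ for all $k_1\le k<k_2$,
then \eqref{freeze} shows that Lemma \ref{lem-drift} applies at all these times.
Consequently,
\begin{equation}\label{path}
\ou^{k_2}\le\ou^{k_1}+\delta-\frac p{20n}\alpha\hl\lambda(k_2-k_1).
\end{equation}
We have $|\ou^N|\le\delta$ by \eqref{freeze}. By \eqref{path}, the path stays
at or below $2\delta$ until it leaves $\mathcal I$. By the last inequality in
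\eqref{small}, it falls below $-4.5$ no later than time $T$. Lemma \ref{lem-slow}
shows that any return to $[-4.5,\infty)$ starts at or below $-4.5+\delta$, and
\eqref{path} then keeps the path at or below $-4.5+2\delta$. Hence $\ou^T\le-4$
and $|\ox^T|\ge3$. Each period therefore at least doubles $|\ox|$ with
conditional probability at least $0.9$, which proves \eqref{div}.
\end{proof}

\subsection{Linear Convergence Rate}
The proof uses exponentially weighted sums, in the spirit of the small-gain
analysis in \cite{nedic}. It bounds the variance by the Bregman divergence
between the snapshot and the iterate, as in \cite{katyusha}.

\begin{proof}[Proof of Theorem \ref{thm-up}]
Here $C_1$ denotes constants that depend only on $\sigma,M_1,M_2$. Define
\begin{gather*}
\Pi_k=\mE\|\nabla F(\ox^k)\|_2^2,\qquad
\cE_k=\frac1n\sum_i\mE\|g_i^k-\nabla F(\ox^k)\|_2^2,\\
V_k=\frac1n\sum_i\mE\|v_i^k-\nabla f_i(x_i^k)\|_2^2,\qquad
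U_k=\frac1n\sum_i\mE\|d_i^k\|_2^2\le2M_2^2(\Pi_k+\cE_k).
\end{gather*}
Fix $k_0$ and write $[\Pi]=\sum_{k=0}^{k_0}(1+\chi)^k\Pi_k$, and similarly for
other sequences. For small $c_1$ we have $\sigma\sqrt{1+\chi}\le(1+\sigma)/2$. By
Young's convolution inequality, convolution with $K_j$ or with $W^j-W_\infty$
then increases such a weighted sum of mean squares by a factor of at most $C_1$.

Let $\varphi^k$ stack the vectors $\nabla f_i(\ox^k)$. Summation by parts in
\eqref{conv} gives
\[
g^k-W_\infty\varphi^k=(W^k-W_\infty)\varphi^0
+\sum_{j=0}^{k-1}(W^j-W_\infty)(\varphi^{k-j}-\varphi^{k-j-1})
+\sum_{j=0}^kK_j(v^{k-j}-\varphi^{k-j}).
\]
From this identity, the last identity in \eqref{conv}, and smoothness, we get
\begin{equation}\label{gainX}
[X]\le C_1\alpha^2[U],\qquad [\cE]\le C_1\big(G_0+\alpha^2L^2[U]+[V]\big).
\end{equation}

Next, let $k'=T\lfloor k/T\rfloor$. By convexity,
\[
\Theta_k\triangleq F(\ox^{k'})-F(\ox^k)
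-\langle\nabla F(\ox^k),\ox^{k'}-\ox^k\rangle
\le\alpha\sum_{j=k'}^{k-1}\langle\nabla F(\ox^j)-\nabla F(\ox^k),\od^j\rangle,
\]
so $\mE\Theta_k\le\alpha\sum_{j=k'}^{k-1}(\Pi_j+\Pi_k+U_j)$. The variance of a
batch mean is $B$ times that of one sample. Every convex $L$-smooth $f$ satisfies
$\|\nabla f(x)-\nabla f(x')\|_2^2\le2L(f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle)$
\cite[Lemma 1]{partI}. Splitting each gradient difference at $\ox^k$ and
$\ox^{k'}$ therefore gives
\[
V_k\le3B\big(L^2X_k+L^2X_{k'}+2L\,\mE\Theta_k\big).
\]
Since $(1+\chi)^T\le e$ and $\alpha L\le1$, summation and \eqref{gainX} yield
$[V]\le C_1B\alpha LT([\Pi]+[U])$. Thus
$[\cE]\le C_1G_0+C_1c_1([\Pi]+[\cE])$, and for small $c_1$,
\begin{equation}\label{gainE}
[\cE]\le C_1G_0+C_1c_1[\Pi].
\end{equation}

Assumption \ref{asm-H} gives
$\mE\langle\nabla F(\ox^k),\od^k\rangle\ge\frac34M_1\Pi_k-(M_2^2/M_1)\cE_k$. By
smoothness and $\Pi_k\ge2\mu\Delta_k$, for small $c_1$,
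\[
\Delta_{k+1}\le\Big(1-\frac{\alpha M_1\mu}2\Big)\Delta_k
-\frac{\alpha M_1}4\Pi_k+C_1\alpha\cE_k.
\]
Multiply by $(1+\chi)^{k+1}$, sum over $k\le k_0$, and use \eqref{gainE}. This
gives
\[
(1+\chi)^{k_0+1}\Delta_{k_0+1}+\frac{\alpha M_1}8[\Pi]\le\Delta_0+C_1\alpha G_0.
\]
This is the required bound on $\Delta_k$. Its bound on $[\Pi]$, together with
\eqref{gainX} and \eqref{gainE}, gives $L[X]\le C_1(\Delta_0+G_0/L)$, which is
the bound on $X_k$.
\end{proof}

\subsection{Gradient Complexity}
\begin{proof}[Proof of Theorem \ref{thm-cost}]
First take every sample cost equal to $\mu x^2/2$, with $x_i^0=1$. By
\eqref{conv}, $\|x^{k+1}-x^k\|\le\alpha\hu\Gamma^2\mu\max_{j\le k}\|x^j\|$. By
induction, $\|x^k-1_n\|\le0.1$ for $k\le1/(11\Gamma^2\alpha\hu\mu)$. Hence
\begin{equation}\label{base}
\mathcal N\ge m\qquad\text{and}\qquad
\mathcal N\ge\frac{b+m/T}{11\Gamma^2\alpha\hu\mu}.
\end{equation}
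Since $m+\kappa_F\min\{m,\kappa_F\}\ge\sqrt m\,\kappa_F$, it suffices in (a) and
(b) to bound $\mathcal N$ below by a constant times $\sqrt m\,\kappa_F$ or
$\kappa_F\min\{m,\kappa_F\}$.

(a) Here $\Gamma=1$. Let $A=\alpha\hu L\le1$ and $\lambda=L/(Cb)$, with $C$ from
Theorem \ref{thm-one}. If $m<400b$ or $\lambda<\mu$, then
$b\ge\min\{m,\kappa_F\}/C$ and \eqref{base} suffices. Otherwise the problem of
Theorem \ref{thm-one} satisfies Assumption \ref{asm-f}, with $\ta=A/(Cb)$. A
finite $\mathcal N$ then requires $T<C^2b/A$, and \eqref{base} gives
\[
\mathcal N\ge\frac{\kappa_F}{11A}\Big(b+\frac{mA}{C^2b}\Big)
\ge\frac{2\sqrt m\,\kappa_F}{11C}.
\]

(b) Constants may now depend on $W$, the rule and $L$. The product $\alpha\ell$
is bounded over the allowed step sizes. We can therefore choose
$\lambda_1=c'/(b\ell)$, with a small constant $c'$, so that every
$\lambda\le\lambda_1$ has three properties: $C_Wb\ell\lambda\le L$, the second
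condition in \eqref{hyp} holds, and the interval \eqref{range} contains an
integer.

If $m<C_Wb\ell$ or $\lambda_1<\mu$, then $b=\Omega(\min\{m,\kappa_F\}/\ell)$, and
\eqref{base} suffices because $\alpha\ell$ is bounded. Otherwise put
$\lambda_T=C_W\kappa_h/(\alpha\hu T)$ and distinguish three cases.
\begin{itemize}
\item If $\mu\le\lambda_T\le\lambda_1$, Theorem \ref{thm-net} with
$\lambda=\lambda_T$ gives $\mathcal N=\infty$.
\item If $\lambda_T>\lambda_1$, then $T=\mathcal O(b\ell/\alpha)$ and
$b+m/T=\Omega(\sqrt{m\alpha/\ell})$. By \eqref{base},
$\mathcal N=\Omega(\sqrt m\,\kappa_F/\sqrt{\alpha\ell})=\Omega(\sqrt m\,\kappa_F)$.
\item If $\lambda_T<\mu$, take $\lambda=\mu$ and let $T_1$ be the largest integer
in \eqref{range}. If $T\le T_1$, then $\mathcal N=\infty$. If $T>T_1$, the iterate
$x^{T_1}$ is the same as with period $T_1$, so $\Delta_{T_1}\ge3.6\Delta_0$.
Since $G_0=0$, we get $\mathcal N\ge k^*>T_1=\Omega(\kappa_F^2)$.
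\end{itemize}

(c) Take $\alpha=\min\{\alpha_0,c_1/L\}$ and
$b=T=\lceil\min\{\kappa_F,\sqrt m\}\rceil$. Then $BT\le1$, so Theorem
\ref{thm-up} gives $k^*=\mathcal O(\kappa_F\log(1/\epsilon))$. Finally,
$\kappa_F(b+m/T)=\mathcal O(m+\sqrt m\,\kappa_F)$.
\end{proof}

\section{Conclusions}
Damping and clipping keep the approximations built from tracked secant pairs
bounded, but leave them correlated with the gradient noise. This correlation can
cause divergence on scalar quadratic problems with identical local data. For a
fixed network, rule, smoothness constant and accuracy, and within the step size
ranges of Theorem \ref{thm-cost}, the optimally tuned complexity is
$\Theta(m+\sqrt m\,\kappa_F)$. This holds for BFGS with any parameters on a
single node. It holds for both BFGS and DFP with a wide clipping interval on
every graph with generic weights.

We have not determined the dependence on $\sigma$ or on $M_2/M_1$, and the
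numerical constants are not optimized. The lower bounds do not cover larger step
sizes. Over a network, they do not cover narrow clipping intervals or special
weights that violate \eqref{nondeg}, such as the uniform weights $1/3$ on a long
ring.

\end{document}
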